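# Muon Keeps Moving: An adiabatic perspective on the minimizers selected by the hard Muon flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which minimizers are selected by the continuous-time limit of Muon with momentum when the orthogonalization is not smoothed. This flow does not slow down as the loss vanishes. It oscillates ever faster across the interpolation manifold, and the oscillation drives a drift of order one along the manifold, without noise, weight decay or a finite step size. For analytic scalar-output models we find an adiabatic invariant and determine the long-time behavior. Outside a null set of initial states, every bounded trajectory that stays away from the critical points of the model converges to the critical set of the spectral-norm sharpness, and its energy decays with exact exponent $2\gamma/3$, where $\gamma$ is the damping. Strict local minimizers of the sharpness attract all nearby trajectories started at rest with positive loss. For any number of outputs we prove a first-order flatness condition at every nondegenerate limit. It forces a linear readout to be the flattest interpolating one, and it shows that networks with a wide head have no lazy regime under this flow. We also prove that the hard Muon differential inclusion has a unique solution from almost every initial state.

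## 1 Introduction

An overparameterized model fits its data on a whole manifold of parameters, and the optimizer decides which of them is returned. Gradient flow started near this manifold stops at a nearby point, a fact that underlies lazy training (Chizat et al., 2019). The best understood mechanisms that move an optimizer along the manifold toward flat minimizers are gradient noise (Blanc et al., 2020; Li et al., 2022) and discretization (Arora et al., 2022; Josz, 2026). With step size $\eta$, they act over roughly $\eta^{-2}$ steps and are absent from the limiting differential equation.

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. Mustafi, Mukherjee and Sriperumbudur (2026) showed that, under the inertial scaling $1-\beta=\gamma\eta$, a smoothed Muon converges to a damped Hamiltonian flow, of the type studied by Maddison et al. (2018). They proved exponential decay of the loss under gradient dominance; see also Liu et al. (2026). They obtained the unsmoothed, or *hard*, flow as a differential inclusion, and left its uniqueness open. These results describe the value of the loss. We ask about the parameters: ***Among all parameters that fit the data, which ones does the hard Muon flow select?***

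For classification, where the weights diverge, the bias of Muon is described by spectral-norm margins (Fan et al., 2025; Gronich and Vardi, 2026). Less is known when minimizers are finite. Beneventano et al. (2026) study a projected surrogate flow on an affine interpolation set. Rhee et al. (2026) find that momentum-free Muon conserves an imbalance between aligned matrix factors, so that its limit remembers the initialization.

With momentum the answer is different. The polar factor is invariant under scaling, so an exponentially small momentum still produces a velocity of order one. At energy $H$, the flow oscillates across the interpolation manifold with period of order $\sqrt H$. The oscillation generates tangential momentum of order $H$, and this moves the weights a fixed distance in about $\eta^{-1}$ steps, however small $H$ is.

We first treat objectives $R(N^{-1}\sum_iF(W_i))$ with scalar $F$, the main setting of Mustafi et al. There the drift leads to critical points of the largest curvature of the loss over the spectral-norm unit ball (Theorem 3). This is the generalized sharpness that Islamov et al. (2026) introduced to describe the edge of stability. We then treat any number of outputs. No single sharpness function can govern that case, but every possible limit is flat for some averaged sharpness (Theorem 4). Any fixed smoothing of the polar map removes the effect.

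The mechanism has a classical ancestor. A particle held near a manifold by a stiff potential feels an additional force, determined by the action of its normal oscillation (Rubin and Ungar, 1957; Takens, 1980; Bornemann, 1998). We also borrow the description of fast variables by invariant measures from Artstein and Vigodner (1996). The classical results do not apply directly. Our problem has no external small parameter, and we need infinite time. Moreover, the kinetic energy is nonsmooth at rank-deficient momenta, which cannot be excluded because the gradient of one network output typically has low rank. We prove adiabatic invariance from the chain rule for convex functions, for every choice of subgradient.

## 2 Hard Muon as a volume-contracting Hamiltonian flow

Let $\Theta=\prod_b\mathbb R^{m_b\times n_b}$ be a finite product with Frobenius pairing and norm $|\cdot|$. Put $d=\dim\Theta$, $q=\sum_b\min(m_b,n_b)$, and

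$$\Psi(P)=\sum_b\|P_b\|_{\rm nuc},\qquad \|V\|_{\rm op}=\max_b\|V_b\|_{\rm op}.$$

Then $\partial\Psi(P)=\{V:\|V\|_{\rm op}\le1,\ \langle V,P\rangle=\Psi(P)\}$. This set contains the blockwise polar factor $\operatorname{Orth}(P)$, and nothing else if all blocks have full rank. The loss is $f=R\circ F$.

**Assumption 1 (Model and loss).** $F\in C^2(\Theta;\mathbb R^k)$. The function $R\in C^2(\mathbb R^k)$ is convex, $\min R=R(m_*)=0$, and $A=\nabla^2R(m_*)$ is positive definite.

Fix $\gamma>0$. A *solution* of the hard Muon flow is an absolutely continuous curve that satisfies, for almost every $t$,

$$\dot W=-V,\qquad V\in\partial\Psi(P),\qquad \dot P=\gamma\big(\nabla f(W)-P\big).\tag{1}$$

Its energy is $H_t=\Psi(P_t)+\gamma f(W_t)$. The hard $N$-particle system of Mustafi et al. is the special case with parameter space $\Theta^N$ and model $N^{-1}\sum_iF(W_i)$, after the momenta are divided by $N$.

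Write $G(W)=DF(W)^*$. The interpolation manifold is

$$\mathcal M=\{W:\ F(W)=m_*,\ DF(W)\text{ is onto}\}.$$

A compact set is *regular* if $DF$ is onto at each of its points. A solution is *regular* if $H_0>0$ and $W_t$ eventually stays in a regular compact set.

**Proposition 1 (Dissipation).** *Every solution satisfies $\dot H=-\gamma\Psi(P)$, and hence $e^{-\gamma t}H_0\le H_t\le H_0$. Along a regular solution, $H_t\to0$.*

**Theorem 1 (Almost-everywhere uniqueness).** *For every $(W_0,P_0)$ outside a Lebesgue-null set, (1) has exactly one solution $\Phi_t(W_0,P_0)$ on $[0,\infty)$. Its momentum blocks have full rank except at isolated times, so $V=\operatorname{Orth}(P)$ almost everywhere. For Borel $Z\subset\Theta^2$,*

$$\operatorname{vol}\big(\Phi_t^{-1}Z\big)\le e^{\gamma dt}\operatorname{vol}(Z).\tag{2}$$

Theorem 1 is needed only for part (b) of Theorem 3. The other results hold for all solutions, unique or not. Proofs are in the Appendix.

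**Remark 1 (Relation to the algorithm).** Let $\operatorname{Orth}_\varepsilon$ replace each nonzero singular value $\sigma$ by $\sigma/\sqrt{\sigma^2+\varepsilon^2}$, where $\varepsilon\ge0$. Consider

$$P_{j+1}=(1-\gamma\eta)P_j+\gamma\eta\nabla f(W_j),\qquad W_{j+1}=W_j-\eta\operatorname{Orth}_\varepsilon(P_{j+1}).$$

The interpolated iterates are equi-Lipschitz on bounded time intervals. Also $V=\operatorname{Orth}_\varepsilon(P)$ satisfies $\|V\|_{\rm op}\le1$ and $\langle V,P\rangle\ge\Psi(P)-q\varepsilon$. These inequalities survive weak limits in $V$, so every limit as $(\eta,\varepsilon)\to0$ solves (1). Thus global solutions exist, and the iterates converge whenever the solution is unique. Our long-time statements describe the algorithm when this limit is taken first.

## 3 Slow dynamics on the interpolation manifold

Let $\Pi(W)$ be the orthogonal projection onto $\ker DF(W)$. When $H>0$ and $DF(W)$ is onto, we measure the state in units of its own energy:

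$$\delta=\sqrt{H/\gamma},\qquad y=\frac{F(W)-m_*}{\delta},\qquad p=\frac PH=\pi+G(W)\xi,\qquad \pi=\Pi(W)p.\tag{3}$$

The pair $(y,\xi)\in\mathbb R^{2k}$ moves on the time scale $\delta$, while $(W,\pi)$ moves at bounded speed.

**Proposition 2 (Slow limits).** *Let $(W^n,P^n)$ be solutions on $[0,T]$, with $W^n$ in a fixed regular compact set and $0<H^n_0\to0$. Along a subsequence, $(W^n,\pi^n,H^n/H^n_0)$ converges uniformly to a Lipschitz curve $(x,\pi,\bar H)$ with $x_t\in\mathcal M$ and $\pi_t\in T_{x_t}\mathcal M$. There is a measurable family of probability laws for $(y,\xi,V)$, supported in a fixed ball, whose expectations $\mathbb E_t$ have the following properties for almost every $t$. Write*

$$p=\pi_t+G(x_t)\xi,\qquad \bar V=\mathbb E_tV,\qquad \bar\kappa=\mathbb E_t\Psi(p).$$

*(a) Almost surely, $V\in\partial\Psi(p)$ and $\Psi(p)+\frac12\langle y,Ay\rangle=1$.*

*(b) For every $\phi\in C^1(\mathbb R^{2k})$, $\ \mathbb E_t\langle\nabla_\xi\phi,Ay\rangle=\mathbb E_t\langle\nabla_y\phi,DF(x_t)V\rangle$.*

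*(c) We have $\dot x=-\bar V$ and $\frac{d}{dt}\log\bar H=-\gamma\bar\kappa$. For $\tau\in T_{x_t}\mathcal M$,*

$$\langle\dot\pi,\tau\rangle=\mathbb E_t\big\langle\xi,D^2F(x_t)[V,\tau]\big\rangle-\gamma(1-\bar\kappa)\langle\pi,\tau\rangle.\tag{4}$$

*(d) The virial identity $3\bar\kappa=2+\langle\pi,\bar V\rangle$ holds.*

We call such a curve a *slow limit*. Its loss is identically zero. The first term on the right of (4) is the force left behind by the oscillation.

## 4 Adiabatic invariance and convergence to flat interpolants

In this section $k=1$. Define the *spectral sharpness*

$$S(W)=\Psi(\nabla F(W))=\sum_b\|\nabla_bF(W)\|_{\rm nuc}.$$

On $\mathcal M$ we have $\max_{\|V\|_{\rm op}\le1}D^2f[V,V]=A\,S^2$. A point $x\in\mathcal M$ is *critical* if some $V\in\partial\Psi(\nabla F(x))$ satisfies $D^2F(x)[V,\tau]=0$ for all $\tau\in T_x\mathcal M$. This is the Clarke first-order condition for minimizing $S$ on $\mathcal M$. The critical set is closed in $\mathcal M$, and we call the values of $S$ on it *critical values*.

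The Lyapunov function of the slow motion is the normalized action

$$\mathcal A(W,p)=\int_{\mathbb R}\big(1-\Psi(p+\xi\nabla F(W))\big)_+^{1/2}\,d\xi .$$

Up to a constant, this is the area enclosed by the fast orbit in the $(y,\xi)$ plane. It is continuous where $\nabla F\neq0$, and it does not change when a multiple of $\nabla F(W)$ is added to $p$.

**Theorem 2 (Adiabatic law).** *Where $\nabla F(W)\ne0$,*

$$\mathcal A(W,p)\le\mathcal A(W,0)=\frac4{3S(W)}.\tag{5}$$

*Along a slow limit put $\mathcal A_t=\mathcal A(x_t,\pi_t)$. Then either $\mathcal A_t\equiv0$ and $\bar H_t=e^{-\gamma t}$, or $\mathcal A_t$ is positive and nondecreasing, with*

$$e^{\gamma t}\,\bar H_t^{3/2}\,\mathcal A_t=\mathcal A_0.\tag{6}$$

*If $\mathcal A_T=\mathcal A_0>0$, then $\pi\equiv0$ and every $x_t$ is critical, with $S(x_t)=4/(3\mathcal A_0)$.*

The late pieces of one trajectory have energy tending to zero, so Theorem 2 applies to them. This gives our main result.

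**Theorem 3 (Selection of flat interpolants).** *Let Assumption 1 hold with $k=1$ and $F$ real-analytic.*

*(a) Every regular solution satisfies exactly one of the following.*

- *(i) Every limit point of $W_t$ is a critical point of $S$ on $\mathcal M$, the sharpness $S(W_t)$ converges, and $t^{-1}\log H_t\to-2\gamma/3$.*
- *(ii) $t^{-1}\log H_t\to-\gamma$.*

*(b) The initial states of regular solutions of type (ii) form a Lebesgue-null set.*

*(c) Let $W_*\in\mathcal M$. Suppose that, for some $s>S(W_*)$, the point $W_*$ lies in a compact, relatively open subset $\mathcal C$ of $\{x\in\mathcal M:S(x)\le s\}$. If $P_0=0$, $f(W_0)>0$ and $W_0$ is close enough to $W_*$, then every solution is regular and of type (i). Its limit points lie in $\mathcal C$ and have sharpness at most $S(W_*)$. In particular, if $W_*$ is a strict local minimizer of $S$ on $\mathcal M$, then $W_t\to W_*$.*

**Remark 2 (Momentum erases imbalance).** Take $F(u,v)=\langle u,v\rangle$ with two vector blocks, and $m_*=1$. Then $S=|u|+|v|$ has compact sublevel sets, and its critical points on $\mathcal M$ are $u=v$ with $|u|=1$. By (c), Muon started at rest with positive loss next to any interpolant, however unbalanced, converges to this set of minimum-norm interpolants. In contrast, gradient flow conserves $|u|^2-|v|^2$, and momentum-free Muon conserves $|u|-|v|$ (Rhee et al., 2026).

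**Remark 3 (Smoothing removes the effect).** Fix $\varepsilon>0$. The gradient-dominance and upper-gradient bounds hold near each point of $\mathcal M$. For a start at rest near such a point, the Lyapunov estimate behind Theorem 3 of Mustafi et al. bounds the regularized energy by $Cf(W_0)e^{-ct}$. The speed is at most $|P|/\varepsilon$, so the whole trajectory has length $O(f(W_0)^{1/2})$. The smoothed flow therefore stops near its starting point, whatever the sharpness there.

## 5 Networks with many outputs

Now let $k$ be arbitrary, so that $F$ may list the predictions of a network on a whole data set. The residual can oscillate in many directions, and each direction has its own sharpness.

**Remark 4 (No single sharpness for $k\ge2$).** Take scalar blocks, the square loss, $m_*=0$, and

$$F(x,z_1,z_2)=\big((1+(x-1)^2)z_1,\ (1+(x+1)^2)z_2\big).$$

Start at rest with positive loss near any $(x_0,0,0)$. By Theorem 3(c), solutions with $z_2\equiv0$ have $x_t\to1$, and solutions with $z_1\equiv0$ have $x_t\to-1$. Each of these two limits is thus reached from arbitrarily near the other.

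We therefore allow the sharpness to depend on the distribution of the oscillation. A *mean sharpness* is a function

$$\mathcal S(W)=\int_0^1\min_{Z\in\Theta}\int\Psi\big(Z+G(W)\xi\big)\,\nu_s(d\xi)\,ds,\tag{7}$$

where $(\nu_s)$ is a measurable family of probability measures on a ball of $\mathbb R^k$. On $\mathcal M$, the vectors $G(W)\xi$ are the Hessian-vector products of $f$. So $\mathcal S$ measures their mean deviation from a median, in nuclear norm. For $k=1$ it is a multiple of $S$.

For each block $b$, let $Q_b$ project orthogonally onto the span of the columns of $\nabla_bF_1(W),\dots,\nabla_bF_k(W)$, and let $Q'_b$ project onto the span of their rows. Put $(\mathsf Q\tau)_b=Q_b\tau_bQ_b'$. For a multilayer perceptron with $L$ weight matrices, the projection $\mathsf Q$ has rank at most $Lk^2$, whatever the width.

We call $W$ *$c$-flat* if some mean sharpness satisfies $\mathcal S(W)>0$ and

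$$\mathcal S(W+\tau)\ \ge\ \big(1-c\|\mathsf Q\tau\|_{\rm op}\big)\,\mathcal S(W)-o(|\tau|)\qquad\text{as }\tau\to0\text{ in }\ker DF(W).\tag{8}$$

This is exact first-order stationarity along $\ker\mathsf Q$. In the remaining tangent directions, $\log\mathcal S$ decreases at rate at most $c$.

**Theorem 4 (Muon cannot rest at a sharp interpolant).** *Let Assumption 1 hold, let $T>0$, and suppose that $W_*\in\mathcal M$ is not $(\gamma/3+2/T)$-flat. Then there is $\rho>0$ such that every solution with $0<H_0\le\rho$ satisfies*

$$\max_{0\le t\le T}|W_t-W_*|>\rho .$$

*Consequently, if a regular solution has $W_t\to W_\infty$, then $W_\infty$ is $c$-flat for every $c>\gamma/3$.*

The distance $\rho$ does not shrink with the initial loss. The next two corollaries hold for every $c$, and hence for every damping.

**Corollary 1 (The readout is globally flattest).** *Let $F(a,\theta)=(a\,\phi_j(\theta))_j$, where the matrix $a$ is one block. If $(a_*,\theta_*)$ is $c$-flat with mean sharpness $\mathcal S$, then $a_*$ minimizes $\mathcal S(\cdot,\theta_*)$ over all $a$ with $F(a,\theta_*)=F(a_*,\theta_*)$.*

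Although $\mathcal S$ is not specified in advance, condition (8) is very restrictive.

**Corollary 2 (No lazy regime).** *Let*

$$F_j(a,B,\theta)=a^\top\tanh\big(Bh_j(\theta)\big),\qquad j=1,\dots,k,$$

*with blocks $a\in\mathbb R^w$ and $B\in\mathbb R^{w\times n}$ and arbitrary $C^2$ features $h_j(\theta)\in\mathbb R^n$. Suppose that the $2k$ vectors $\pm h_j(\theta)$ are distinct for almost every $\theta$, and that $w\ge k(k+2n+5)/2$. Then for almost every $W$, the map $DF(W)$ is onto and $W$ is not $c$-flat for any $c$. Hence, for almost every target $m_*$, the escape statement of Theorem 4 holds at almost every point of $\mathcal M$, for every $\gamma$ and $T$.*

The features may be fixed inputs, which gives a two-layer network. They may also be the outputs of a trainable smooth transformer or mixture of experts.

## 6 Conclusion

After it has fitted the data, the hard Muon flow performs a second descent, driven by its own vanishing oscillation. For one output, this descent ends at critical points of the spectral sharpness. For many outputs, we have restricted where the flow can stop, but we have not proved that it stops. That question remains open, as do the mean-field limit and the behavior at a fixed step size.

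## References

M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45, 1978.

S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

Z. Artstein, A. Vigodner. Singularly perturbed ordinary differential equations with dynamic limits. *Proc. Roy. Soc. Edinburgh A* 126, 1996.

M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.

P. Beneventano, M. Abdelmoneum, T. Poggio. The spectral dynamics and noise geometry of Muon. arXiv:2606.08388, 2026.

G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Springer, 1998.

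L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025.

E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

R. Islamov, M. Crawshaw, J. Cohen, R. Gower. Non-Euclidean gradient descent operates at the edge of stability. arXiv:2603.05002, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.

Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

J. Liu, S. Chen, J. Liu, C. Xu. A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization. arXiv:2608.01911, 2026.

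C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

A. Mustafi, S. Mukherjee, B. K. Sriperumbudur. Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871, 2026.

M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

H. Rubin, P. Ungar. Motion under a strong constraining force. *Comm. Pure Appl. Math.* 10, 1957.

F. Takens. Motion under the influence of a strong constraining force. In *Global Theory of Dynamical Systems*, Springer, 1980.

## A Technical appendices

We repeatedly use the following chain rule. If a curve $z$ and the function $\Psi\circ z$ are both differentiable at $t$, then

$$(\Psi\circ z)'(t)=\langle V,\dot z(t)\rangle\qquad\text{for every }V\in\partial\Psi(z(t)).\tag{9}$$

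Indeed, $s\mapsto\Psi(z(s))-\langle V,z(s)\rangle$ is nonnegative and vanishes at $s=t$.

### A.1 Proof of Proposition 1

By (9), $\dot H=\langle V,\dot P\rangle-\gamma\langle\nabla f,V\rangle=-\gamma\Psi(P)$, which lies in $[-\gamma H,0]$.

Along a regular solution, $W$ and $P$ are bounded, so $W$, $P$ and $\dot P$ are Lipschitz in time. Since $\int_0^\infty\Psi(P)\,dt<\infty$, we get $P\to0$. Since $\dot P$ is Lipschitz, also $\dot P\to0$. Hence $G(W)\nabla R(F(W))=\nabla f(W)\to0$. On a regular compact set $G$ is uniformly injective, so $\nabla R(F(W))\to0$. By convexity, $f(W)\le\langle\nabla R(F(W)),F(W)-m_*\rangle\to0$. ∎

### A.2 Proof of Theorem 1

Let $\Delta(P)=\prod_b\Delta_b(P_b)$. Here $\Delta_b$ is the determinant for a square block, and the determinant of the smaller Gram matrix otherwise. For a standard Gaussian block, Gram–Schmidt writes $|\Delta_b|$ as a product of independent variables. These are $\chi_j$ with $j\ge1$ in the square case, and $\chi_j^2$ with $j\ge2$ otherwise. Thus $|\Delta|^{-3/4}$ is locally integrable, and within any ball

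$$\operatorname{vol}\{|\Delta|\le r\}\le Cr^{3/4}.\tag{10}$$

Define the closed null set

$$\mathcal B=\{(W,P):\ \Delta(P)=0,\ D\Delta(P)[\nabla f(W)-P]=0\}.$$

**Step (i): the flow outside $\mathcal B$.** Where $\Delta\ne0$, (1) is a $C^1$ differential equation with divergence $-\gamma d$.

At a state outside $\mathcal B$ with $\Delta=0$, we have $D\Delta\ne0$. Gram determinants are nonnegative, so their differentials vanish at their zeros. Hence exactly one block is singular, and it is square of corank one. Nearby, its smallest singular value is simple. We can therefore write $P_b=P'+\varsigma uv^\top$, where the singular vectors $u,v$, the scalar $\varsigma=u^\top P_bv$ and the corank-one matrix $P'$ depend smoothly on $P_b$. Then

$$\operatorname{Orth}(P_b)=\operatorname{Orth}(P')+\operatorname{sign}(\varsigma)\,uv^\top .$$

So the vector field on each side of the hypersurface $\{\Delta=0\}$ has a $C^1$ extension across it.

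Along any solution through such a state, $\frac d{dt}\Delta(P_t)$ is continuous and nonzero. The solution crosses the hypersurface at once, and is locally unique forward and backward in time. The two vector fields have the same flux through the hypersurface, because $\Delta$ depends only on $P$ and their $P$-components agree. If a flow tube is parametrized by the crossing point and the signed time $t$ since crossing, its volume element on both sides is this flux times $e^{-\gamma dt}$.

For $z\notin\mathcal B$, all solutions from $z$ therefore agree until the first time $t_{\mathcal B}(z)\in(0,\infty]$ at which they reach $\mathcal B$. Before that time, crossings are isolated. On the open set $\{t_{\mathcal B}>t\}$, the flow map $\Phi_t$ is injective and multiplies volume by $e^{-\gamma dt}$.

**Step (ii): almost no solution reaches $\mathcal B$.** We use an avoidance argument in the manner of Aizenman (1978). Let $Z$ be the set of $z$ in a fixed ball with $1/T\le t_{\mathcal B}(z)\le T$. For $z\in Z$, the function $t\mapsto\Delta(P_t)$ has a uniformly Lipschitz derivative on $[0,T]$. Both the function and its derivative vanish at $t_{\mathcal B}(z)$. So, for $r<1/T$, we have $|\Delta(P_t)|\le Cr^2$ on $[t_{\mathcal B}(z)-r,t_{\mathcal B}(z))$.

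Fubini's theorem, Step (i) and (10) give

$$r\operatorname{vol}(Z)\le C'Te^{\gamma dT}r^{3/2}.$$

Letting $r\to0$ shows that $Z$ is null. Thus $t_{\mathcal B}=\infty$ almost everywhere, and (2) follows from Step (i). ∎

### A.3 Proof of Proposition 2

We drop the index $n$ and put $\kappa=\Psi(p)$. By Proposition 1, $\delta>0$, $\delta\to0$ uniformly on $[0,T]$, and $\dot\delta=-\gamma\kappa\delta/2$. The definition of $H$ reads

$$\kappa+\delta^{-2}R(m_*+\delta y)=1.\tag{11}$$

On bounded sets, $R(m)\ge c|m-m_*|^2$. Hence $y,p,\pi,\xi$ are uniformly bounded. From (1),

$$\dot p=\delta^{-2}G\,\nabla R(m_*+\delta y)-\gamma(1-\kappa)p .$$

Now $\xi=(G^*G)^{-1}G^*p$ and $\pi=\Pi p$, with coefficients that are $C^1$ in $W$. Therefore, uniformly on $[0,T]$,

$$\delta\dot y=-DF(W)V+o(1),\qquad \delta\dot\xi=Ay+o(1),\tag{12}$$

while, exactly,

$$\dot W=-V,\qquad \dot\pi=-D\Pi(W)[V]\,p-\gamma(1-\kappa)\pi,\qquad \tfrac d{dt}\log H=-\gamma\kappa .\tag{13}$$

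The right sides of (13) are bounded, so Arzelà–Ascoli gives the curve $(x,\pi,\bar H)$. Along a further subsequence, the images of Lebesgue measure under $t\mapsto(t,y_t,\xi_t,V_t)$ converge weakly. Disintegrating the limit in $t$ defines $\mathbb E_t$.

Property (a) follows from (11) and the closed graph of $\partial\Psi$.

For (b), equation (12) gives

$$\tfrac d{dt}\big(\delta\,\phi(y,\xi)\big)=\langle\nabla_\xi\phi,Ay\rangle-\langle\nabla_y\phi,DF(W)V\rangle+o(1).$$

The integral of the left side over any interval tends to zero. This proves (b) for almost every $t$, simultaneously for all polynomials $\phi$ with rational coefficients. Density extends it to all $\phi$.

For (c), pass to the limit in the integrated form of (13). Differentiating $\Pi^2=\Pi$ and $\Pi G=0$ gives $\Pi\,D\Pi[V]\,\Pi=0$ and $D\Pi[V]\,G=-\Pi\,DG[V]$. For tangent $\tau$ it follows that

$$-\langle D\Pi[V]p,\tau\rangle=\langle DG[V]\xi,\tau\rangle=\langle\xi,D^2F[V,\tau]\rangle,$$

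which yields (4).

For (d), take $\phi=\langle y,\xi\rangle$. By (a),

$$2(1-\bar\kappa)=\mathbb E_t\langle y,Ay\rangle=\mathbb E_t\langle G\xi,V\rangle=\bar\kappa-\langle\pi,\bar V\rangle.\qquad∎$$

### A.4 Proof of Theorem 2

Fix $(W,p)$, and write $g=\nabla F(W)$, $S=\Psi(g)$ and $\psi(\xi)=\Psi(p+\xi g)$. The function $\psi$ is convex and $S$-Lipschitz. Choose $V_0\in\partial\Psi(g)$ and put $\xi_0=-\langle V_0,p\rangle/S$. Then

$$\psi(\xi)\ge|\langle V_0,p+\xi g\rangle|=S|\xi-\xi_0|,\tag{14}$$

with equality if $p=0$. Integrating gives (5).

Now consider a slow limit, and let $\psi=\psi_t$ correspond to $(x_t,\pi_t)$. If $\mathcal A_t\equiv0$, then $\psi_t\ge1$. Proposition 2(a) then gives $\bar\kappa=1$, so $\bar H_t=e^{-\gamma t}$.

In Steps (i)–(iii) we work on the open set of times where $\mathcal A_t>0$. There $I=\{\psi<1\}$ is a nonempty bounded interval, and $\{\psi\le1\}$ is its closure. Put

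$$\mathcal T=\int_I(1-\psi)^{-1/2}\,d\xi .$$

The concave function $1-\psi$ lies above a tent with base $I$ and height $1-\min\psi$. Hence $\mathcal T\le2|I|(1-\min\psi)^{-1/2}$, which is locally bounded in time.

**Step (i): the law of the oscillation.** We claim that, for almost every $t$, the law $\nu$ of $\xi$ is

$$\nu(d\xi)=\mathcal T^{-1}(1-\psi(\xi))^{-1/2}\,\mathbf 1_I(\xi)\,d\xi .\tag{15}$$

Let $\sigma(\xi)=\mathbb E_t[\langle g,V\rangle\mid\xi]$, which belongs to $\partial\psi(\xi)$. Apply Proposition 2(b) to $\phi=y\,\zeta(\xi)$ with $\zeta$ a test function, and use $Ay^2=2(1-\psi)$. This shows that the measure $\varrho=2(1-\psi)\nu$ has distributional derivative $\varrho'=-\sigma\nu$ on $\mathbb R$. Hence $\varrho$ is a function of bounded variation.

It follows that $\nu$ has a locally bounded density on $I$. On $I$ we then have $\varrho'=-\psi'\varrho/(2(1-\psi))$, so $\varrho=C(1-\psi)^{1/2}$. Outside $I$ we have $\varrho=0$. Thus $\varrho$ is continuous on $\mathbb R$, and $\sigma\nu$ has no atoms. The endpoints of $I$ do not minimize $\psi$, so $0\notin\partial\psi$ there, and they carry no mass. This proves (15). In particular,

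$$1-\bar\kappa=\mathcal A_t/\mathcal T.\tag{16}$$

**Step (ii): the derivative of the action.** The function $\psi_t(\xi)$ is locally Lipschitz in $(t,\xi)$. In the definition of $\mathcal A$, replace $u_+^{1/2}$ by the Lipschitz function $(u_++1/j)^{1/2}-j^{-1/2}$. Differentiate under the integral, and let $j\to\infty$ in the time-integrated identity. The local bound on $\mathcal T$ gives domination. So $\mathcal A_t$ is locally Lipschitz, and

$$\dot{\mathcal A}_t=-\frac12\int_I(1-\psi)^{-1/2}\,\partial_t\psi\,d\xi=-\frac{\mathcal T}2\,\mathbb E_t[\partial_t\psi].$$

For almost every $(t,\xi)$, the chain rule (9) gives

$$\partial_t\psi_t(\xi)=\langle V,\dot\pi\rangle+\xi\,D^2F(x_t)[V,\dot x]\qquad\text{for every }V\in\partial\Psi(\pi_t+\xi g).$$

Since $\nu$ is absolutely continuous, this identity holds almost surely under $\mathbb E_t$, for almost every $t$. Take expectations and use $\dot x=-\bar V$. The vector $\bar V$ is tangent, so (4) applies with $\tau=\bar V$, and the two Hessian terms cancel:

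$$\mathbb E_t[\partial_t\psi]=\langle\dot\pi,\bar V\rangle-\mathbb E_t\big[\xi\,D^2F[V,\bar V]\big]=-\gamma(1-\bar\kappa)\langle\pi,\bar V\rangle .$$

With (16) and Proposition 2(d), we obtain

$$\dot{\mathcal A}_t=\frac\gamma2(3\bar\kappa-2)\,\mathcal A_t.\tag{17}$$

**Step (iii): the sign.** Apply Proposition 2(b) to $\phi=y(\xi-\xi_0)$. By $|\psi'|\le S$ and (14),

$$2(1-\bar\kappa)=\mathbb E_t[(\xi-\xi_0)\psi'(\xi)]\le\mathbb E_t\big[S|\xi-\xi_0|\big]\le\bar\kappa .$$

So $\bar\kappa\ge2/3$. If equality holds, then (15) forces $\psi=S|\xi-\xi_0|$ on $I$. Since $\psi=1$ at both endpoints of $I$, these endpoints are $\xi_0\pm1/S$, and $\psi(\xi_0)=0$. Thus $\pi_t=-\xi_0g$. As $\pi_t\perp g$, we get $\pi_t=0$.

**Step (iv): conclusion.** By (17), $0\le\dot{\mathcal A}_t\le\gamma\mathcal A_t/2$ wherever $\mathcal A_t>0$. So if $\mathcal A_t$ is positive at one time, it is positive and nondecreasing on $[0,T]$. Combining (17) with $\frac d{dt}\log\bar H=-\gamma\bar\kappa$ gives (6).

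If $\mathcal A_T=\mathcal A_0>0$, then $\bar\kappa=2/3$ almost everywhere, so $\pi\equiv0$. In that case $\operatorname{sign}(\xi)V\in\partial\Psi(g)$ almost surely. By convexity, $V_*=\mathbb E_t[\xi V]/\mathbb E_t|\xi|$ lies in $\partial\Psi(g)$. Equation (4) becomes $D^2F(x_t)[V_*,\tau]=0$ for all tangent $\tau$. Hence $x_t$ is critical for almost every $t$, and for every $t$ by closedness. The value of $S(x_t)$ follows from (5). ∎

### A.5 Proof of Theorem 3

We first show that a bounded set carries only finitely many critical values. The graph of $\partial\Psi$ is semialgebraic and $F$ is analytic. So the critical points in a ball form a globally subanalytic set. Every such set is a finite union of connected $C^1$ submanifolds (van den Dries and Miller, 1996). Along a $C^1$ curve $z$ in one of them, (9) and criticality give $(S\circ z)'=D^2F[V,\dot z]=0$ almost everywhere. Thus $S$ is constant on each submanifold.

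We combine this with the Lyapunov function $\mathcal A$, as is done in stochastic approximation (Benaïm et al., 2005). Put $\alpha(t)=\mathcal A(W_t,P_t/H_t)$. Along any sequence defining a slow limit, $\alpha$ converges uniformly to $\mathcal A_t$.

**(a)** Let the solution eventually stay in a regular compact set $\mathcal K$. By Proposition 1, $H_t\to0$. So every sequence of its pieces on $[j,j+1]$, with $j\to\infty$, has a subsequence converging to a slow limit. By (5), $\alpha$ is eventually bounded.

Suppose that $\liminf_j\alpha(j)<\limsup_j\alpha(j)$. Choose $c$ strictly between them such that $4/(3c)$ is not a critical value on $\mathcal K$. For infinitely many $j$ we have $\alpha(j)\ge c>\alpha(j+1)$. A slow limit of these pieces has $\mathcal A_0\ge c\ge\mathcal A_1$. By Theorem 2, $\mathcal A_t\equiv c$ and $4/(3c)$ is a critical value, a contradiction.

Hence $\alpha(j)\to\alpha_\infty$. By monotonicity, every slow limit of the pieces has $\mathcal A_t\equiv\alpha_\infty$. So $\alpha(t)\to\alpha_\infty$ along real times as well.

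If $\alpha_\infty>0$, every such slow limit consists of critical points with $S=4/(3\alpha_\infty)$, and (6) gives $\bar H_1=e^{-2\gamma/3}$. Every limit point of $W_t$ lies on one of these slow limits, and $H_{j+1}/H_j\to e^{-2\gamma/3}$. This is (i). If $\alpha_\infty=0$, then $H_{j+1}/H_j\to e^{-\gamma}$, which gives (ii).

**(b)** Fix a regular compact set $\mathcal K$. For small $r$, the set $\{W\in\mathcal K:\gamma f(W)\le r\}$ has volume $O(r^{1/2})$, and $\{\Psi\le r\}$ has volume $O(r^d)$. Choose $\vartheta<1$ with $\vartheta(d+\frac12)>d$, and discard the null set of Theorem 1. By (2), the initial states for which $W_j\in\mathcal K$ and $H_j\le e^{-\vartheta\gamma j}$ have volume at most

$$C\exp\big(\gamma j\,[\,d-\vartheta(d+\tfrac12)\,]\big).$$

This is summable in $j$. A solution of type (ii) that eventually stays in $\mathcal K$ meets both conditions for all large $j$. By the Borel–Cantelli lemma, the initial states of such solutions form a null set. Countably many sets $\mathcal K$, forming a compact exhaustion of $\{\nabla F\ne0\}$, cover all regular solutions.

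**(c)** Choose $r>0$ so that the closed $2r$-neighborhood $\mathcal K$ of $\mathcal C$ is regular and meets $\{x\in\mathcal M:S\le s\}$ only in $\mathcal C$. Choose $s'\in(S(W_*),s)$ so that $(S(W_*),s']$ contains no critical value on $\mathcal K$. Put $c=4/(3s')$ and $T=r/\sqrt q$. We claim that, for small $\rho>0$, the conditions

$$0<H\le\rho,\qquad \operatorname{dist}(W,\mathcal C)\le r,\qquad \alpha\ge c\tag{18}$$

at time $0$ imply the same conditions at time $T$.

Otherwise, take counterexamples with $\rho\to0$. Since $|\dot W|\le\sqrt q$, they stay in $\mathcal K$ on $[0,T]$. They have a slow limit with $\mathcal A_0\ge c$. Since $s'$ is not a critical value, Theorem 2 gives $\mathcal A_T>c$. By (5), $S(x_T)<s'$, so $x_T\in\mathcal C$. Hence the late members of the subsequence satisfy (18) at time $T$. This contradiction proves the claim.

If $P_0=0$, then $\alpha(0)=4/(3S(W_0))$. So (18) holds at time $0$ when $W_0$ is near $W_*$ and $f(W_0)>0$. By induction the solution stays in $\mathcal K$, and $\alpha_\infty\ge c$. By (a), its limit points are critical with $S\le s'$. They therefore lie in $\mathcal C$ and satisfy $S\le S(W_*)$.

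Finally, let $W_*$ be a strict local minimizer. Take a small closed regular ball around $W_*$ in which it is the only minimizer of $S$ on $\mathcal M$. Take $s>S(W_*)$ below all values of $S$ on the part of $\mathcal M$ in the boundary sphere. The part of $\{x\in\mathcal M:S\le s\}$ in the ball is an admissible $\mathcal C$, and its only point with $S\le S(W_*)$ is $W_*$. ∎

### A.6 Proof of Theorem 4

If no such $\rho$ exists, there is a slow limit on $[0,T]$ with $x_t\equiv W_*$. We show that $W_*$ is then $(\gamma/3+2/T)$-flat. For almost every $t$ we have $\bar V=0$, and Proposition 2(d) gives $\bar\kappa=2/3$.

**Step (i): the tangential momentum.** Since $\mathsf QG(W_*)=G(W_*)$, the difference $\mathsf Qp-p=\mathsf Q\pi_t-\pi_t$ is not random. By convexity,

$$\mathbb E_t\Psi(\mathsf Qp)\ge\mathbb E_t\Psi(p)+\langle\bar V,\mathsf Q\pi_t-\pi_t\rangle=\mathbb E_t\Psi(p).$$

Multiplication by orthogonal projections increases no singular value. So $\mathsf Qp$ and $p$ almost surely have the same singular values in every block. Hence $|\mathsf Qp|=|p|$, which means $\mathsf Qp=p$. For tangent $\tau$ we get

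$$|\langle\pi_t,\tau\rangle|=|\mathbb E_t\langle p,\mathsf Q\tau\rangle|\le\tfrac23\|\mathsf Q\tau\|_{\rm op}.\tag{19}$$

By continuity, the resulting bound holds for every $t$.

**Step (ii): a smooth minorant.** Let $\mathcal S$ be given by (7), where $\nu_s$ is the law of $\xi$ at time $sT$. Define the $C^1$ function

$$\ell(W)=\frac1T\int_0^T\mathbb E_t\langle V,G(W)\xi\rangle\,dt .$$

Since $\|V\|_{\rm op}\le1$ and $\bar V=0$, every $Z$ satisfies $\mathbb E_t\Psi(Z+G(W)\xi)\ge\mathbb E_t\langle V,G(W)\xi\rangle$. Thus $\mathcal S\ge\ell$ everywhere. At $W=W_*$, the choice $Z=\pi_t$ gives equality, with common value $\bar\kappa$. So $\mathcal S(W_*)=\ell(W_*)=2/3$.

For tangent $\tau$, equation (4) gives

$$D\ell(W_*)[\tau]=\frac{\langle\pi_T-\pi_0,\tau\rangle}T+\frac{\gamma}{3T}\int_0^T\langle\pi_t,\tau\rangle\,dt .$$

By (19), its absolute value is at most $\frac23(\frac2T+\frac\gamma3)\|\mathsf Q\tau\|_{\rm op}$. Together with $\mathcal S\ge\ell$, this proves (8).

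For the last assertion, Proposition 1 gives $0<H_t\to0$ and $W_\infty\in\mathcal M$. Late pieces of the solution violate the escape statement at $W_\infty$ for every $T$ and $\rho$. So $W_\infty$ is $(\gamma/3+2/T)$-flat for every $T$. ∎

### A.7 Proof of Corollary 1

Let $a$ give the same outputs as $a_*$, and put $\tau=(a-a_*,0)$. The rows of the gradients in the block $a$ are multiples of the vectors $\phi_j(\theta_*)$, which $a-a_*$ annihilates. So $\tau$ is tangent and $\mathsf Q\tau=0$.

The vector $G(a,\theta_*)\xi$ is affine in $a$. Therefore $\mathcal S(\cdot,\theta_*)$ is an average of partial minima of jointly convex functions, and is convex. By (8), its directional derivative at $a_*$ along $a-a_*$ is nonnegative. Hence $\mathcal S(a,\theta_*)\ge\mathcal S(a_*,\theta_*)$. ∎

### A.8 Proof of Corollary 2

**Step (i): general position.** Fix $\theta$ such that the vectors $\pm h_j$ are distinct. Let $\Sigma\in\mathbb R^{w\times k}$ have columns $\Sigma_j=\operatorname{sech}^2(Bh_j)$ and rows $s_i^\top$. The analytic functions $v\mapsto\operatorname{sech}^2\langle v,h_j\rangle$ are linearly independent, since along a generic ray they decay at different exponential rates. So every $k\times k$ minor of $\Sigma$ is a nonzero analytic function of $B$. For almost every $B$, any $k$ rows of $\Sigma$ are therefore independent.

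Fix such a $B$, and let $a$ have no zero entry. With $\odot$ the entrywise product,

$$\nabla_aF_j=\tanh(Bh_j),\qquad \nabla_BF_j=(a\odot\Sigma_j)h_j^\top,\qquad \nabla_\theta F_j=Dh_j^*B^\top(a\odot\Sigma_j).$$

The matrices $\nabla_BF_j$ are linearly independent, so $DF$ is onto.

**Step (ii): a consequence of flatness.** Let $L\subset\mathbb R^w$ be spanned by the vectors $\tanh(Bh_j)$ and $\Sigma_j\odot Be_l$, for $j\le k$ and $l\le n$. It does not depend on $a$, and $\dim L\le k(n+1)$.

For $v\perp L$, the direction $\tau=(v,0,0)$ is tangent and $\mathsf Q\tau=0$. Replacing $a$ by $a+v$ leaves $\nabla_aF_j$ and $\nabla_\theta F_j$ unchanged. It multiplies $\nabla_BF_j$ on the left by $D=\operatorname{diag}(1+v_i/a_i)$.

Suppose that $W=(a,B,\theta)$ is $c$-flat with mean sharpness $\mathcal S$. The minimization in (7) separates over blocks. Choose minimizers $Z_s$ for the block $B$, measurably in $s$. Projecting their columns onto the range of $\operatorname{diag}(a)\Sigma$ does not increase the objective, so we may assume that their columns lie in this range. Put $M=Z_s+\sum_j\xi_j\nabla_BF_j$. Then

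$$\int_0^1\!\!\int(MM^\top)^{1/2}\,d\nu_s\,ds=\operatorname{diag}(a)\,\Sigma\,\Omega\,\Sigma^\top\operatorname{diag}(a)$$

for a positive semidefinite $k\times k$ matrix $\Omega$. If $\Omega=0$, then $M=0$ almost surely. Almost every $\nu_s$ would then be a point mass, which gives $\mathcal S(W)=0$. So $\Omega\ne0$. Put $\omega_i=s_i^\top\Omega s_i$.

Write a singular value decomposition $M=U\Lambda U'^\top$. The factorization $DM=(DU\Lambda^{1/2})(\Lambda^{1/2}U'^\top)$ gives

$$\|DM\|_{\rm nuc}\le\tfrac12\operatorname{tr}\big(D^2(MM^\top)^{1/2}\big)+\tfrac12\|M\|_{\rm nuc}.$$

Using $DZ_s$ as a competitor in (7), we obtain

$$\mathcal S(W+\tau)-\mathcal S(W)\le\sum_i\omega_i\big(a_iv_i+\tfrac12v_i^2\big).$$

By (8), the linear term vanishes for every $v\perp L$. Thus

$$\omega\odot a\in L\quad\text{for some positive semidefinite }\Omega\ne0.\tag{20}$$

**Step (iii): dimension count.** Any $k$ of the vectors $s_i$ span $\mathbb R^k$, so at most $k-1$ of the $\omega_i$ vanish. For some set of $w-k+1$ indices, the coordinates $a_i$ therefore lie in the image of the smooth map

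$$(\Omega,z)\mapsto\big(z_i/s_i^\top\Omega s_i\big)_i .$$

Its domain is an open subset of $\operatorname{Sym}_k\times L$, of dimension at most $k(k+1)/2+k(n+1)$. By the assumption on $w$, this is less than $w-k+1$. So (20) holds only for a null set of $a$.

The set of all $(a,B,\theta)$ satisfying (20) is $\sigma$-compact, hence measurable, and it is null by Fubini's theorem. Thus the points that are $c$-flat for some $c$ lie in a null set. By the coarea formula, this set meets $\mathcal M$ in a set of zero surface measure for almost every $m_*$. Theorem 4 applies at all other points of $\mathcal M$. ∎
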